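\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{translation}{Translation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\LG}{\mathbf{L}}
\newcommand{\kf}{\mathbf{K4}}
\newcommand{\sr}{\mathbf{S4}}
\newcommand{\sv}{\mathbf{S5}}
\newcommand{\true}{\mathtt{tt}}
\newcommand{\false}{\mathtt{ff}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\fx}{\mathsf{fx}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Wf}{\mathit{Wf}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\EXP}{\textsf{EXP}}
\newcommand{\fl}{\rightsquigarrow}

\title{A Polynomial Translation that Removes Recursion\\
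from Every Modal Logic above S4}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a polynomial-time translation from the single-agent
$\mu$-calculus to basic modal logic that preserves satisfiability on each
individual preorder and, under the closure semantics, on each individual
topological space. We use it to prove that adding Kozen's fixed-point axiom
and rule is an isomorphism from the lattice of normal extensions of $\sr$
onto the lattice of normal extensions of $\sr$ with recursion. Corresponding
logics are polynomial-time equivalent and complete for the same classes of
frames and spaces. On transitive frames that need not be reflexive, the
translation leaves a single fixed point, which asserts that a set contains no
infinite path. This fixed point cannot be removed: we construct an extension
of $\kf$ whose satisfiability problem is \NP-complete without recursion and
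undecidable with it.
\end{abstract}

\section{Introduction}

We study what it costs to add fixed-point operators to a modal logic. Aceto,
Achilleos, Anastasiadi, Francalanza, and Ing\'olfsd\'ottir \cite{A22}
approach this question through translations, for the logics determined by the
frame conditions $D$, $T$, $B$, $4$, and $5$. Their translations keep the
recursion and change the frame conditions. We give a translation that keeps
the frame and removes the recursion. Since the frame stays the same, one
translation serves all extensions of $\sr$ at once.

Recursion usually has a price. Satisfiability is \PSPACE-complete for
$\mathbf K$ and $\mathbf T$ \cite{Ladner} and \EXP-complete for their
versions with fixed points \cite{A22}. There are exceptions with a single
agent. D'Agostino and Lenzi prove that $\sv$ remains \NP-complete
\cite{DL13}. Aceto et al.\ conjecture in \cite{A22} that $\kf$ remains in
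\PSPACE, and they prove this for $\kf$, $\mathbf{D4}$, and $\sr$ in
\cite{A24}. These bounds come from model constructions and tableaux for the
particular logics. There are continuum many logics above $\sr$, and they
include undecidable and Kripke-incomplete ones \cite{CZ}, so one cannot hope
to treat them all in that way.

Much is known about recursion on transitive frames. The alternation hierarchy
collapses on them \cite{AF,DL10}. Dawar and Otto show that on finite
transitive models the $\mu$-calculus has the expressive power of modal logic
with \emph{tangle} operators, which is greater than that of modal logic
\cite{DO}. Goldblatt and Hodkinson prove that Kozen's axioms with those of
$\sr$ are complete for finite preorders and for every dense-in-itself metric
space \cite{GH}. The most general completeness theorem that we know of in the
literature is due to Baltag, Bezhanishvili, and Fern\'andez-Duque, and covers
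the canonical cofinal subframe logics of weakly transitive frames \cite{BBF}.
Fern\'andez-Duque and Gougeon exhibit classes of weakly transitive frames
that can be defined with recursion but not without it \cite{FG}. Over the
provability logic $\mathbf{GL}$, on the other hand, every fixed point is
equivalent to a modal formula \cite{vB,Visser}.

No such equivalence holds over $\sr$. We show that recursion can nevertheless
be removed if one may change the valuation. All of the following results are
for one agent and an unbounded supply of propositional variables.
\begin{itemize}
\item From a formula $\varphi$ with recursion we compute, in polynomial time,
a modal formula that is satisfiable on exactly the same preorders and
topological spaces as $\varphi$. On arbitrary transitive frames we need one
further conjunct, $\mu X.\Box(\neg w\lor X)$ (Theorem~\ref{thm:main} and
Corollary~\ref{cor:frames}).
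\item The map $\LG\mapsto\LG^\mu$ that adds Kozen's axiom and rule is an
isomorphism from the normal extensions of $\sr$ onto the normal extensions of
$\sr^\mu$ (Theorem~\ref{thm:iso}). The logics $\LG$ and $\LG^\mu$ are
polynomial-time equivalent and complete for the same classes of frames and
spaces (Corollary~\ref{cor:transfer}). Nothing is assumed about $\LG$ beyond
$\LG\supseteq\sr$.
\item Above $\kf$ this fails. There is a logic with the finite model property
whose satisfiability problem goes from \NP-complete to undecidable when
recursion is added (Theorem~\ref{thm:undec}). We also determine which of the
single-agent logics of \cite{A22} admit a frame-preserving removal of
recursion (Proposition~\ref{prop:cube}).
\end{itemize}

The translation describes a winning strategy in the evaluation game, together
with ranks that bound the unfoldings of least fixed points, in the manner of
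the signatures of Streett and Emerson \cite{SE}. The difficulty is that such
ranks grow with the model, while a formula can only name boundedly many
values. We overcome it by overwriting the valuation on those states that are
not needed as witnesses. The use of maximal witnesses goes back to Fine
\cite{Fine} and is central to \cite{BBF}. Changing a valuation away from the
witnesses is familiar from the Blok--Esakia theorem and from Zakharyaschev's
canonical formulas (see \cite{CZ}). Our contribution is to show that this can
be done definably in the presence of arbitrary fixed points, and in such a
way that ranks linear in the size of the formula suffice.

Section~\ref{sec:back} fixes notation and states the results that we use.
Section~\ref{sec:transl} presents the translation and proves it correct.
Section~\ref{sec:above} derives the isomorphism and the complexity results,
and Section~\ref{sec:limits} examines weaker frame conditions.
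Section~\ref{sec:concl} lists some open questions.

\section{Definitions and Background}\label{sec:back}

\subsection{Modal Logics with Recursion}

We follow the notation of \cite{A22}, except that we have infinitely many
propositional variables.

\begin{definition}
Formulas are given by the grammar
\[
\varphi,\psi ::= p \mid \neg p \mid \true \mid \false \mid X \mid
\varphi\land\psi \mid \varphi\lor\psi \mid \Diamond\varphi \mid \Box\varphi
\mid \mu X.\varphi \mid \nu X.\varphi ,
\]
where $p$ is a propositional variable and $X$ is a fixed-point variable. A
formula is \emph{modal} if it contains no fixed-point variables or operators.
\end{definition}

Formulas are closed unless they are introduced as subformulas. Negation is
defined by dualization, and implication from negation. We write
$\sub(\varphi)$ for the set of subformulas of $\varphi$ and $|\varphi|$ for
its cardinality. After renaming, each variable $X$ of $\varphi$ is bound by a
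unique subformula $\fx(X)$. We write $X<Y$ when $\fx(X)$ is a proper
subformula of $\fx(Y)$. The \emph{closure} of a subformula results from
repeatedly replacing free variables $X$ by $\fx(X)$. We call a subformula
true at a state when its closure is true there. We abbreviate
$\varphi\land\Box\varphi$ by $\Box^+\varphi$ and
$\varphi\lor\Diamond\varphi$ by $\Diamond^+\varphi$.

\paragraph{Semantics}
A \emph{structure} is a Kripke frame $(W,R)$ or a topological space, and a
\emph{model} is a structure with a valuation. A \emph{preorder} is a
reflexive and transitive frame. On frames the modalities have their usual
meaning. On spaces, $\Diamond$ is closure and $\Box$ is interior. In both
cases $\mu$ and $\nu$ denote least and greatest fixed points in the powerset.
A formula is \emph{satisfiable} on a structure if it is true at some state
under some valuation, and \emph{valid} if its negation is not satisfiable.

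A \emph{substitution} $\sigma$ maps propositional variables to formulas, and
it is \emph{modal} if all its values are. Evaluating $\sigma\varphi$ in a
model is the same as evaluating $\varphi$ on the same structure, with each
$p$ interpreted as the set where $\sigma(p)$ is true.

\begin{example}
Let $\Wf(\psi)=\mu X.\Box(\neg\psi\lor X)$. In a Kripke model it is true at
$x$ iff there is no infinite path $xRx_1Rx_2\cdots$ with $\psi$ true at every
$x_i$. For a finite nonempty set $\Gamma$ of formulas, the \emph{tangle} of
$\Gamma$ is
$\Diamond^\infty\Gamma=\nu X.\bigwedge_{\gamma\in\Gamma}\Diamond(\gamma\land X)$.
On a finite preorder it is true at $x$ iff $x$ sees a cluster (a maximal set
of mutually related states) in which each member of $\Gamma$ is true
somewhere.
\end{example}

\begin{definition}
A (normal) \emph{modal logic} is a set of modal formulas that contains the
tautologies and $\Box(p\to q)\to(\Box p\to\Box q)$, and is closed under modus
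ponens, necessitation, and modal substitutions. A (normal)
\emph{$\mu$-logic} is a set of formulas with the same properties that is
closed under all substitutions, contains the formulas
$\varphi[\mu X.\varphi/X]\to\mu X.\varphi$, and is closed under the induction
rule \cite{Kozen}:
\[
\text{from } \varphi[\psi/X]\to\psi \text{ infer } \mu X.\varphi\to\psi .
\]
For a modal logic $\LG$, $\LG^\mu$ is the least $\mu$-logic that contains
$\LG$.
\end{definition}

The formulas valid on a class $\mathcal C$ of structures form a $\mu$-logic,
and the modal ones among them form a modal logic. We call these the
$\mu$-logic and the modal logic \emph{of $\mathcal C$}. The logics $\kf$ and
$\sr$ are the modal logics of the finite transitive frames and of the finite
preorders, respectively \cite{CZ}. Every transitive frame validates
$\kf^\mu$, and every preorder and every space validates $\sr^\mu$.

\subsection{Known Results}

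\begin{theorem}[\cite{GH} for $\sr$, \cite{BBF} for both]\label{thm:compl}
$\kf^\mu$ is the $\mu$-logic of the finite transitive frames, and $\sr^\mu$
is the $\mu$-logic of the finite preorders.
\end{theorem}

A \emph{tangle formula} is built from propositional variables by Boolean
connectives, modalities, and $\Diamond^\infty$. We need the next theorem only
in Section~\ref{sec:above}.

\begin{theorem}[\cite{DO}; see also \cite{GH}]\label{thm:DO}
Every formula is equivalent to a tangle formula on the class of finite
transitive models.
\end{theorem}

The \emph{evaluation game} for $\varphi$ on a Kripke model has positions
$(x,\psi)$, where $x$ is a state and $\psi\in\sub(\varphi)$. A \emph{local
move} keeps the state. It passes from a conjunction or disjunction to one of
its two components, from $\mu X.\chi$ or $\nu X.\chi$ to $\chi$, or from $X$
to $\fx(X)$. A \emph{modal move} passes from $(x,\Box\chi)$ or
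$(x,\Diamond\chi)$ to some $(y,\chi)$ with $xRy$. Verifier chooses at
disjunctions and diamonds, and Falsifier at conjunctions and boxes. At a
literal or constant the play ends, and Verifier wins iff that formula is
true. A player who has to make a modal move and cannot do so loses.

A move is an \emph{$X$-move} unless it starts from a variable $Y$ with $X<Y$.
Verifier loses an infinite play iff, for some least-fixed-point variable $X$,
a tail of the play consists of $X$-moves and visits $X$ infinitely often.
This is a parity condition.

\begin{theorem}[\cite{SE,EJ}; see \cite{BW}]\label{thm:games}
Verifier has a winning strategy from $(x,\psi)$ iff $\psi$ is true at $x$. In
every parity game, she has one positional strategy that wins from all her
winning positions.
\end{theorem}

\section{Translating Recursion Away}\label{sec:transl}

In this section we define the translation and prove it correct. By
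Theorem~\ref{thm:compl}, all the work can be done on finite models, provided
that the valuations we construct are defined by formulas that do not depend
on the model.

\subsection{The Translation}

A \emph{register} $f$ with range $\{0,\dots,m\}$ is a list of propositional
variables $f^1,\dots,f^m$. Its value at a state is the greatest $i$ such that
$f^i$ is true, or $0$ if there is none. A comparison of a register with a
number or with another register is expressed by a Boolean formula of size
polynomial in the ranges.

Fix $\varphi$ and let $n=|\varphi|$. We use the following fresh variables and
registers:
\begin{itemize}
\item $c_\psi$ for each $\psi\in\sub(\varphi)$, which claims that $\psi$ is
true;
\item $s_\psi$ for each disjunction $\psi\in\sub(\varphi)$, which selects a
disjunct;
\item $e_\chi$ for each $\Diamond\chi\in\sub(\varphi)$, which marks the
chosen witnesses;
\item a \emph{rank} $r_{X,\psi}$ with range $\{0,\dots,n\}$, for each
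least-fixed-point variable $X$ and each $\psi\in\sub(\varphi)$;
\item a \emph{level} $\ell$ with range $\{0,\dots,4n+1\}$, and one more
variable $w$.
\end{itemize}
Let $Q_i$ stand for $(\ell=i)\land\neg w$. A transition $xRy$ is \emph{quiet}
if $x$ and $y$ satisfy the same $Q_i$. The translation constrains ranks only
along local moves and quiet transitions.

\begin{translation}
Let $C$ be the conjunction of all instances of the following formulas:
\begin{align}
& c_\psi\to\psi \qquad\text{if $\psi$ is a literal or a constant,}
  \label{c:lit}\\
& c_\psi\land g\to c_\chi\land
  \textstyle\bigwedge_X (r_{X,\chi}\preceq r_{X,\psi})
  \qquad\text{for each local move from $\psi$ to $\chi$,}\label{c:loc}\\
& (\ell\ge i)\to\Box(\ell\ge i), \label{c:lev}\\
& (c_{\Box\chi}\to\Box c_\chi) \quad\text{and}\quad
  (c_{\Diamond\chi}\to\Diamond c_\chi), \label{c:mod}\\
& c_{\Diamond\chi}\land Q_i\to
  \Diamond\bigl(c_\chi\land(Q_i\to e_\chi)\bigr), \label{c:wit}\\
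& c_{\Box\chi}\land Q_i\land(r_{X,\Box\chi}=j)\to
  \Box\bigl(Q_i\to (r_{X,\chi}\le j)\bigr), \label{c:box}\\
& c_{\Diamond\chi}\land Q_i\land(r_{X,\Diamond\chi}=j)\to
  \Box\bigl(Q_i\land e_\chi\to (r_{X,\chi}\le j)\bigr). \label{c:dia}
\end{align}
In \eqref{c:loc}, the guard $g$ is $s_\psi$ for the move to a left disjunct,
$\neg s_\psi$ for the move to a right disjunct, and $\true$ for all other
moves. The conjunction ranges over the least-fixed-point variables $X$ for
which the move is an $X$-move, and $\preceq$ is $<$ if $\psi=X$ and $\le$
otherwise. We define
\[
\F(\varphi)=c_\varphi\land\Box^+C
\qquad\text{and}\qquad
\F^\circ(\varphi)=\F(\varphi)[\false/w].
\]
\end{translation}

Both are modal formulas of modal depth at most two, and both can be computed
in polynomial time.

\begin{theorem}\label{thm:main}
For every formula $\varphi$ there is a substitution $\sigma$ such that
\begin{enumerate}
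\item $\kf^\mu$ contains $\F(\varphi)\land\Wf(w)\to\varphi$ and
$\varphi\to\Diamond^+\sigma\bigl(\F(\varphi)\land\Wf(w)\bigr)$; and
\item $\sr^\mu$ contains $\F^\circ(\varphi)\to\varphi$ and
$\varphi\to\Diamond\,\sigma\F^\circ(\varphi)$.
\end{enumerate}
\end{theorem}

We start with the easier implication.

\begin{lemma}\label{lem:sound}
$\F(\varphi)\land\Wf(w)\to\varphi$ is valid on transitive frames.
\end{lemma}

\begin{proof}
Let the premise hold at $x_0$. By transitivity, $C$ holds at every state that
a play from $(x_0,\varphi)$ can visit. At a disjunction $\psi$, Verifier
follows $s_\psi$. At $(x,\Diamond\chi)$ she moves to a successor given by
\eqref{c:mod} if $w$ holds at $x$, and to one given by \eqref{c:wit}
otherwise. By \eqref{c:loc}, \eqref{c:mod}, and \eqref{c:wit}, $c_\psi$ holds
at $x$ whenever the play reaches $(x,\psi)$. So she can always move, and by
\eqref{c:lit} she wins all finite plays.

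Consider an infinite play. Only finitely many of its modal moves enter a
state that satisfies $w$. Otherwise, by transitivity, those states would form
an infinite path that refutes $\Wf(w)$ at $x_0$. By \eqref{c:lev}, the level
is eventually constant. Hence, from some point on, all modal moves follow
quiet transitions, and those from a formula $\Diamond\chi$ enter a state that
satisfies $e_\chi$. Suppose that a tail consists of $X$-moves and visits the
least-fixed-point variable $X$ infinitely often. By \eqref{c:loc},
\eqref{c:box}, and \eqref{c:dia}, the value of $r_{X,\psi}$ at $x$, for the
current position $(x,\psi)$, eventually never increases, and it decreases
after each visit to $X$. This is impossible, so Verifier wins.
\end{proof}

\subsection{Retyping a Transitive Model}\label{sec:retype}

In this subsection $\Sigma$ is any finite family of $n$ closed formulas, and
all models are finite and transitive. The \emph{type} $t(x)$ of a state $x$
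is the set of members of $\Sigma$ that are true at $x$. Let
\[
P(x)=\bigcup_{xRy}t(y),\qquad N(x)=\bigcap_{xRy}t(y),\qquad
h(x)=n-|P(x)|+|N(x)|,
\]
where an empty intersection is $\Sigma$. The \emph{outlook} of $x$ is
$o(x)=(P(x),N(x))$. If $xRy$, then $P(y)\subseteq P(x)$ and
$N(x)\subseteq N(y)$, so $0\le h(x)\le h(y)\le 2n$. We write $x\fl y$ when
$xRy$ and $h(x)=h(y)$. This relation is transitive, and $x\fl y$ implies
$o(x)=o(y)$. The \emph{profile} of $x$ is the pair $(S(x),E(x))$, where
\[
S(x)=\{t(y)\mid x\fl y\},\qquad
E(x)=\bigcup\{t(y)\mid xRy,\ h(x)<h(y)\}.
\]

An outlook $o$ is \emph{reflexive} if some reflexive state of some model has
it. For each reflexive outlook $o$ we fix such a state $u_o$, together with
its model. This choice depends only on $\Sigma$.

\begin{definition}
Each state $x$ is of one of three \emph{kinds}.
\begin{itemize}
\item It is \emph{stable} if $t(x)\in S(x)$ and every $y$ with $x\fl y$ has
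the same profile as $x$.
\item It is \emph{transient} if it is not stable, and either
$t(x)\not\subseteq P(x)$ or $o(x)$ is not reflexive.
\item It is \emph{idle} otherwise.
\end{itemize}
The \emph{new type} $t'(x)$ is $t(u_{o(x)})$ if $x$ is idle, and $t(x)$
otherwise.
\end{definition}

In all cases, $t'(x)$ is the type of a state that has the same outlook as
$x$.

\begin{lemma}\label{lem:shape}
The following hold in every finite transitive model.
\begin{enumerate}
\item If $x$ is stable and $x\fl y$, then $y$ is stable and has the outlook
and profile of $x$.
\item If $x$ is stable, then there is a nonempty set
$K\subseteq\{y\mid x\fl y\}$ that is closed under $\fl$, with
$K\times K\subseteq R$ and $\{t(y)\mid y\in K\}=S(x)$.
\item Transient states are irreflexive.
\item If $\psi\in t(x)$, then there is a state $z$ that is not idle, such
that $z=x$ or $xRz$, and $\psi\in t(z)=t'(z)$.
\item If $xRy$, then $N(x)\subseteq t'(y)$.
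\end{enumerate}
\end{lemma}

\begin{proof}
(1) The outlook and the profile are the same by definition. Moreover,
$t(y)\in S(x)=S(y)$, and $y\fl z$ implies $x\fl z$.

(2) Since $S(x)\neq\emptyset$ and the model is finite, there is a $z$ with
$x\fl z$ such that $z\fl y$ implies $y\fl z$. Let $K=\{y\mid z\fl y\}$. Its
set of types is $S(z)=S(x)$, and any two of its members are related through
$z$.

(3) A reflexive state $x$ has a reflexive outlook and satisfies
$t(x)\subseteq P(x)$.

(4) Let $Z$ consist of those states, among $x$ and its successors, that
satisfy $\psi$. Choose $z\in Z$ such that $zRz'$ and $z'\in Z$ imply $z'Rz$.
If $\psi\notin P(z)$, then $z$ is not idle and we are done. Assume
$\psi\in P(z)$, and let $y=z$ or $z\fl y$. Then $\psi\in P(y)$, so $yRz'$ for
some $z'\in Z$. As $zRz'$, we get $z'Rz$ and hence $yRz$. The case $y=z$
shows that $z$ is reflexive, so $t(z)\in S(z)$. In the case $z\fl y$, the
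states $y$ and $z$ have the same successors, and therefore the same profile.
Thus $z$ is stable.

(5) If $y$ is not idle, then $N(x)\subseteq t(y)=t'(y)$. If $y$ is idle, let
$u=u_{o(y)}$. Since $u$ is reflexive,
$N(x)\subseteq N(y)=N(u)\subseteq t(u)=t'(y)$.
\end{proof}

The \emph{description} of a state consists of its type, outlook, profile, and
kind. There are finitely many descriptions.

\begin{lemma}\label{lem:def}
For each set of descriptions there is a formula, built from members of
$\Sigma$ by Boolean connectives and modalities, that is true in every finite
transitive model exactly at the states with one of these descriptions.
\end{lemma}

\begin{proof}
For $\psi\in\Sigma$, the conditions $\psi\in t(x)$, $\psi\in P(x)$, and
$\psi\in N(x)$ are defined by $\psi$, $\Diamond\psi$, and $\Box\psi$. So the
type, the outlook, and the value of $h$ are definable. Write $[\,\cdot\,]$
for a formula that defines a condition. Then $t_0\in S(x)$ and
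$\psi\in E(x)$ are defined by
\[
\bigvee_i [h=i]\land\Diamond([h=i]\land[t=t_0])
\qquad\text{and}\qquad
\bigvee_i [h=i]\land\Diamond([h>i]\land\psi).
\]
So profiles are definable. Stability is defined by the conjunction of
$[t\in S]$ and all formulas
$[h=i]\land[\text{profile}=\pi]\to\Box([h=i]\to[\text{profile}=\pi])$. The
kind of a state that is not stable depends only on its type and outlook.
\end{proof}

\subsection{Small Ranks}

For the rest of the section, $\Sigma$ is $\sub(\varphi)$, with each
subformula read as its closure. The outlook of a state then determines which
box and diamond formulas belong to its type. In particular, $t(x)$ and
$t'(x)$ contain the same box and diamond formulas.

We obtain the ranks from small games that are played on types.

\begin{definition}
A \emph{scheme} is a pair $(S,H)$, where $S$ is a nonempty set of types of
states and $H$ is a set of box and diamond formulas that belong to every
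$t\in S$. The game of the scheme has the positions $(t,\psi)$ with
$\psi\in t\in S$, and one further position, called a \emph{hub}, for each
member of $H$.
\begin{itemize}
\item Local moves lead from $(t,\psi)$ to positions $(t,\chi)$, and are
chosen by the same players as in the evaluation game.
\item If $\psi\in H$, the only move from $(t,\psi)$ is to the hub $\psi$.
\item From the hub $\Box\chi$ Falsifier moves, and from the hub
$\Diamond\chi$ Verifier moves, to any position of the form $(t,\chi)$.
\item Verifier wins at $(t,\psi)$ if $\psi$ is a literal, a constant, or a
box or diamond formula outside $H$.
\end{itemize}
A player who cannot move from a hub loses. The $X$-moves and the winners of
infinite plays are defined as before. The scheme is \emph{good} if Verifier
wins from every position.
\end{definition}

\begin{lemma}\label{lem:good}
Let $K$ be a nonempty set of states of a model, and let $H$ be a set of box
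and diamond subformulas that are true throughout $K$. Assume that either
$H=\emptyset$, or $K\times K\subseteq R$ and, for each $\Diamond\chi\in H$,
all successors of members of $K$ that satisfy $\chi$ are in $K$. Then
$(\{t(y)\mid y\in K\},H)$ is good.
\end{lemma}

\begin{proof}
At a position $(t,\psi)$, Verifier remembers a state $y\in K$ of type $t$ and
follows a winning strategy for the evaluation game at $(y,\psi)$. If the play
starts at a hub, she begins with any state of $K$. Her strategy only visits
true formulas, so she can copy its local moves. At a hub $\Diamond\chi$, the
strategy yields a successor $y'$ of $y$ that satisfies $\chi$. Then
$y'\in K$, and she moves to $(t(y'),\chi)$. When Falsifier moves from a hub
$\Box\chi$ to $(t_1,\chi)$, she picks $y'\in K$ of type $t_1$. As $yRy'$,
this is a legal move for Falsifier in the evaluation game. The two plays
visit the same sequence of variables, so she wins.
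\end{proof}

For each good scheme we fix a positional strategy that wins from every
position. For a least-fixed-point variable $X$, an \emph{$X$-path} is a
finite path of $X$-moves that conforms to this strategy, and an
\emph{$X$-position} is a position of the form $(t,X)$. Let $\rho_X(a)$ be the
supremum of the number of occurrences of $X$-positions on the $X$-paths that
start at position $a$.

\begin{lemma}\label{lem:rank}
In a good scheme, $\rho_X(a)\le n$. If an $X$-move from $a$ to $b$ conforms
to the strategy, then $\rho_X(b)\le\rho_X(a)$, and the inequality is strict
when $a$ is an $X$-position.
\end{lemma}

\begin{proof}
No $X$-path contains a cycle through an $X$-position, because repeating the
cycle would defeat the strategy. Consider the gaps between consecutive
occurrences of $X$-positions on an $X$-path. The type changes only at hubs,
so a gap without a hub would close such a cycle. A hub that occurs in two
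different gaps would also close one. Hence there are at most $|H|$ gaps, and
$|H|+1\le n$ because $X\notin H$. For the second claim, prefix $a$ to a path
that attains $\rho_X(b)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Consider a finite transitive model. We give each state $x$ a scheme $G(x)$,
whose set of types contains $t'(x)$. In each case the scheme is good by
Lemma~\ref{lem:good}.
\begin{itemize}
\item If $x$ is transient, then $G(x)=(\{t(x)\},\emptyset)$. Here we apply
the lemma to $K=\{x\}$.
\item If $x$ is idle, then $G(x)=(\{t'(x)\},H)$, where $H$ consists of the
box formulas in $t'(x)$. Here $K=\{u_{o(x)}\}$, in the model of that
reflexive state.
\item If $x$ is stable, then $G(x)=(S(x),H)$, where $H$ consists of the box
formulas in $t(x)$ and the formulas $\Diamond\chi\in t(x)$ with
$\chi\notin E(x)$. Here we take $K$ from Lemma~\ref{lem:shape}(2). Its
members have the outlook of $x$, so they satisfy $H$. Suppose that
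$\Diamond\chi\in H$, $y\in K$, $yRy'$, and $\chi\in t(y')$. As
$\chi\notin E(x)=E(y)$, we have $y\fl y'$ and therefore $y'\in K$.
\end{itemize}

We now define a new valuation. At the state $x$:
\begin{itemize}
\item a propositional variable $p$ of $\varphi$ is true iff $p\in t'(x)$, and
$c_\psi$ is true iff $\psi\in t'(x)$;
\item $s_\psi$ is true iff $\psi\in t'(x)$ and the strategy for $G(x)$
chooses the left disjunct at $(t'(x),\psi)$;
\item $e_\chi$ is true iff $\Diamond\chi$ is a hub of $G(x)$ and the strategy
moves from it to $(t'(x),\chi)$;
\item $r_{X,\psi}$ has the value $\rho_X(t'(x),\psi)$, computed in $G(x)$, if
$\psi\in t'(x)$, and $0$ otherwise;
\item $\ell$ has the value $2h(x)+1$ if $x$ is stable, and $2h(x)$ otherwise;
\item $w$ is true iff $x$ is transient.
\end{itemize}
All these values depend only on the description of $x$. By
Lemma~\ref{lem:def}, one substitution $\sigma$ produces the new valuation in
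every finite transitive model. We check that $C$ holds at every state $x$
under the new valuation.

Clause \eqref{c:lit} holds because $t'(x)$ is the type of a state. Clause
\eqref{c:loc} holds for the same reason, together with Lemma~\ref{lem:rank}.
Clause \eqref{c:lev} follows from the monotonicity of $h$ and
Lemma~\ref{lem:shape}(1). For \eqref{c:mod}, if $\Box\chi\in t'(x)$, then
$\chi\in N(x)$ and Lemma~\ref{lem:shape}(5) applies. If
$\Diamond\chi\in t'(x)$, then $\chi\in t(y)$ for some successor $y$, and we
apply Lemma~\ref{lem:shape}(4) to $y$.

Next, let $xRy$ be quiet. Then $x\fl y$, and the two states are both idle or
both stable. They have the same outlook and, if they are stable, the same
profile. Therefore $G(x)=G(y)$. If $\Box\chi\in t'(x)$, then $\Box\chi$ is a
hub of this scheme, and the path from $(t'(x),\Box\chi)$ through the hub to
$(t'(y),\chi)$ is an $X$-path for every $X$. Lemma~\ref{lem:rank} gives
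\eqref{c:box}. If $\Diamond\chi\in t'(x)$ and $e_\chi$ holds at $y$, then the
path from $(t'(x),\Diamond\chi)$ through its hub to $(t'(y),\chi)$ is also an
$X$-path, which gives \eqref{c:dia}.

For \eqref{c:wit}, let $x$ be idle or stable, and let
$\Diamond\chi\in t'(x)$. We need a successor $z$ with $\chi\in t'(z)$, such
that $xRz$ is not quiet or $e_\chi$ holds at $z$. There are three cases.
\begin{itemize}
\item $x$ is idle. Lemma~\ref{lem:shape}(4), applied to a successor that
satisfies $\chi$, gives a $z$ that is not idle. So $xRz$ is not quiet.
\item $x$ is stable and $\chi\in E(x)$. We apply Lemma~\ref{lem:shape}(4) to
a successor $y$ with $\chi\in t(y)$ and $h(y)>h(x)$. The resulting $z$ has
$h(z)>h(x)$, so $xRz$ is not quiet.
\item $x$ is stable and $\chi\notin E(x)$. Then $\Diamond\chi$ is a hub of
$G(x)$, and the strategy moves from it to some $(t_1,\chi)$ with
$t_1\in S(x)$. Choose $z$ with $x\fl z$ and $t(z)=t_1$. This state is stable
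and $G(z)=G(x)$, so $e_\chi$ holds at $z$.
\end{itemize}

Thus $C$ holds everywhere. So does $\Wf(w)$, since an infinite path in a
finite transitive frame contains a reflexive state, while transient states
are irreflexive. Finally, if $\varphi$ is true at $x$ under the original
valuation, then by Lemma~\ref{lem:shape}(4) the variable $c_\varphi$ holds at
$x$ or at a successor of $x$. Hence
$\varphi\to\Diamond^+\sigma(\F(\varphi)\land\Wf(w))$ is valid on finite
transitive frames. With Lemma~\ref{lem:sound} and Theorem~\ref{thm:compl},
this proves the first part.

A finite preorder has no transient states, so $\sigma(w)$ is false everywhere
on it and $\sigma\F^\circ(\varphi)$ is equivalent to $\sigma\F(\varphi)$.
Moreover, $\Wf(\false)$ is valid, so Lemma~\ref{lem:sound} gives
$\F^\circ(\varphi)\to\varphi$. The second part now follows from
Theorem~\ref{thm:compl}. \qed

\medskip
Although we argued on finite models, the conclusion is that certain formulas
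are derivable. It therefore applies to infinite structures as well.

\begin{corollary}\label{cor:frames}
On every preorder and on every topological space, $\varphi$ is satisfiable
iff $\F^\circ(\varphi)$ is. On every transitive frame, $\varphi$ is
satisfiable iff $\F(\varphi)\land\Wf(w)$ is.
\end{corollary}

\begin{proof}
The implications of Theorem~\ref{thm:main} are valid on the respective
structures, and a formula is satisfiable on a structure whenever one of its
substitution instances is.
\end{proof}

In particular, a class of preorders or of spaces is definable by the validity
of a formula with recursion iff it is definable by the validity of a modal
formula.

\section{The Logics above $\sr$}\label{sec:above}

We now pass from structures to logics, which need not be complete for any
class of structures. Let $\varphi^\flat$ be the modal formula
$\neg\F^\circ(\neg\varphi)$.

\begin{lemma}\label{lem:flat}
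For every $\mu$-logic $\Lambda\supseteq\sr^\mu$, we have $\varphi\in\Lambda$
iff $\varphi^\flat\in\Lambda$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:main} for $\neg\varphi$, the logic $\Lambda$ contains
$\varphi\to\varphi^\flat$ and $\Box\sigma(\varphi^\flat)\to\varphi$. It is
closed under substitution, necessitation, and modus ponens.
\end{proof}

\subsection{Conservativity}

Next we show that recursion yields no new modal theorems. This is immediate
for Kripke-complete logics. In general, however, a derivation may apply the
axioms of $\LG$ to fixed points that do not exist in the modal algebras of
$\LG$. We use retyping to replace these fixed points by modal formulas. In
this subsection, validity and equivalence refer to finite preorders.

\begin{lemma}\label{lem:tame}
For all formulas $\chi_1,\dots,\chi_k$ and every modal formula $\theta$,
there is a modal substitution $\tau$ such that each $\tau\chi_i$ is
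equivalent to a modal formula and $\Diamond\theta\to\Diamond\tau\theta$ is
valid.
\end{lemma}

\begin{proof}
We first treat a single formula $\Diamond^\infty\Gamma$, where the members of
$\Gamma$ are modal. Let $\Sigma$ be the closure of $\Gamma\cup\{\theta\}$
under subformulas and negation, and apply Subsection~\ref{sec:retype} to it.
For $p\in\Sigma$, let $\tau(p)$ be a modal formula that defines
$\{x\mid p\in t'(x)\}$, which exists by Lemma~\ref{lem:def}. Let $\tau$ fix
all other variables.

For $\psi\in\Sigma$, the formula $\tau\psi$ is true at $x$ iff
$\psi\in t'(x)$. Indeed, $t'(x)$ contains exactly one of $\psi$ and
$\neg\psi$, so it suffices to prove the ``if'' direction. This is an
induction on $\psi$. The literal and Boolean cases hold because $t'(x)$ is a
type. If $\Box\chi\in t'(x)$, then $\chi\in N(x)$ and we use
Lemma~\ref{lem:shape}(5). If $\Diamond\chi\in t'(x)$, then $\chi\in P(x)$ and
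we use Lemma~\ref{lem:shape}(4). That part of the lemma now also shows that
$\Diamond\theta\to\Diamond\tau\theta$ is valid.

Call $x$ \emph{rich} if it is idle and $\Gamma\subseteq t'(x)$, or it is
stable and $\Gamma\subseteq\bigcup S(x)$. By Lemma~\ref{lem:def}, a modal
formula $\delta$ defines the rich states. We claim that
$\tau(\Diamond^\infty\Gamma)$ is equivalent to $\Diamond\delta$. The former
says that some visible cluster $K$ \emph{covers} $\Gamma$, meaning that
$\Gamma\subseteq\bigcup_{y\in K}t'(y)$. There are no transient states, and
the states of a cluster have the same outlook, profile, and kind. On an idle
cluster $t'$ is constant, so the cluster covers $\Gamma$ iff its states are
rich. The new types in a stable cluster belong to $S(y)$ for each of its
states $y$, so if it covers $\Gamma$, then its states are rich. Conversely, a
rich stable state sees a cluster that covers $\Gamma$, by
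Lemma~\ref{lem:shape}(1) and (2). This proves the claim.

For the general case, Theorem~\ref{thm:DO} lets us assume that the $\chi_i$
are tangle formulas. We use induction on the total number of occurrences of
$\Diamond^\infty$. If there are none, let $\tau$ be the identity. Otherwise,
apply the special case to an innermost occurrence, obtaining $\tau_1$. The
formulas $\tau_1\chi_i$ are equivalent to tangle formulas with fewer
occurrences in total. The induction hypothesis for these formulas and
$\tau_1\theta$ yields $\tau_2$. Substitutions preserve equivalences, so
$\tau=\tau_2\circ\tau_1$ is as required.
\end{proof}

\begin{proposition}\label{prop:cons}
If $\LG\supseteq\sr$ is a modal logic and $\psi\in\LG^\mu$ is modal, then
$\psi\in\LG$.
\end{proposition}

\begin{proof}
Let $\Lambda$ be the set of formulas $\varphi$ such that
$\Box\lambda\to\varphi$ is valid for some finite conjunction $\lambda$ of
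substitution instances of members of $\LG$. This set contains $\LG$ and all
valid formulas, and it is closed under modus ponens, necessitation, and
substitution. It is also closed under the induction rule. To see this, note
that if $\Box\lambda$ holds at a state, then it holds throughout the submodel
generated by that state, and the rule preserves truth throughout a model.
Hence $\LG^\mu\subseteq\Lambda$.

So there are $\lambda_1,\dots,\lambda_m\in\LG$ and tuples $\vec\chi_i$ of
formulas such that $\Box\bigwedge_i\lambda_i(\vec\chi_i)\to\psi$ is valid,
where $\vec\chi_i$ lists what is substituted for all the variables of
$\lambda_i$. Apply Lemma~\ref{lem:tame} to the members of these tuples and to
$\theta=\neg\psi$. We obtain a modal substitution $\tau$ and tuples
$\vec\delta_i$ of modal formulas such that
\[
\Box\bigwedge_i\lambda_i(\vec\delta_i)\to\tau\psi
\qquad\text{and}\qquad
\Box\tau\psi\to\Box\psi
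\]
are valid. Both formulas are modal, so they belong to $\sr$. Each
$\lambda_i(\vec\delta_i)$ is in $\LG$. Therefore $\tau\psi\in\LG$, and then
$\psi\in\LG$.
\end{proof}

\begin{theorem}\label{thm:iso}
The map $\LG\mapsto\LG^\mu$ is an isomorphism from the lattice of modal
logics that contain $\sr$ onto the lattice of $\mu$-logics that contain
$\sr^\mu$. Its inverse sends a $\mu$-logic to the set of its modal members.
Furthermore, for every such $\LG$ and every formula $\varphi$,
\[
\varphi\in\LG^\mu\quad\text{iff}\quad\varphi^\flat\in\LG .
\]
\end{theorem}

\begin{proof}
Both maps preserve inclusion. By Proposition~\ref{prop:cons}, the modal part
of $\LG^\mu$ is $\LG$. Now let $\Lambda\supseteq\sr^\mu$ have modal part
$\LG$. Then $\Lambda$ and $\LG^\mu$ have the same modal part, so they are
equal by Lemma~\ref{lem:flat}. The last claim follows from the same two
results.
\end{proof}

\subsection{Complexity and Completeness Results}

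\begin{corollary}\label{cor:transfer}
Let $\LG\supseteq\sr$ be a modal logic.
\begin{enumerate}
\item The decision problems of $\LG$ and $\LG^\mu$ are equivalent under
polynomial-time many-one reductions.
\item For every class $\mathcal C$ of preorders or spaces, $\LG$ is the modal
logic of $\mathcal C$ iff $\LG^\mu$ is the $\mu$-logic of $\mathcal C$. In
particular, each of Kripke completeness, topological completeness, and the
finite model property holds for $\LG$ iff it holds for $\LG^\mu$.
\item $\LG$ is finitely axiomatizable over $\sr$ iff $\LG^\mu$ is finitely
axiomatizable over $\sr^\mu$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) The reductions are the inclusion and $\varphi\mapsto\varphi^\flat$.
(2) The modal logic of $\mathcal C$ is the modal part of its $\mu$-logic, so
the two correspond under the isomorphism.
(3) Axioms for $\LG$ also axiomatize $\LG^\mu$. Conversely, let
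$\varphi_1,\dots,\varphi_k$ axiomatize $\LG^\mu$, and let $\LG_0$ be the
extension of $\sr$ by $\varphi_1^\flat,\dots,\varphi_k^\flat$. Then
$\LG_0^\mu=\LG^\mu$ by Lemma~\ref{lem:flat}, so $\LG_0=\LG$.
\end{proof}

\begin{example}
Every consistent extension of $\mathbf{S4.3}$ has the finite model property
and an \NP-complete satisfiability problem, by theorems of Bull and
Hemaspaandra (see \cite{BRV}). All these logics keep both properties when
recursion is added. The case of $\sv$ is the result of \cite{DL13}. In the
same way, the \PSPACE\ bound for $\sr^\mu$ from \cite{A24} follows from
Ladner's bound for $\sr$, and $\mathbf{S4.2}^\mu$ is \PSPACE-complete because
$\mathbf{S4.2}$ is \cite{CKZ}. Finally, any axiomatization of the modal logic
of a topological space becomes an axiomatization of its $\mu$-logic once
Kozen's axiom and rule are added.
\end{example}

\section{Weaker Frame Conditions}\label{sec:limits}

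In this section we show that neither reflexivity nor transitivity can be
dropped.

\subsection{Undecidability above $\kf$}

On transitive frames our translation leaves the conjunct $\Wf(w)$. Its dual
is the perfect-core operator, which is also the fixed point behind the
undefinability results of \cite{FG}. We show that one occurrence of it can
destroy decidability. A formula is \emph{$\LG$-satisfiable} if it is
satisfiable on some frame that validates $\LG$.

\begin{theorem}\label{thm:undec}
There is a modal logic $\LG\supseteq\kf$ with the finite model property such
that $\LG$-satisfiability is \NP-complete for modal formulas and undecidable
for formulas with recursion. The logic $\LG^\mu$ is also undecidable.
\end{theorem}

\begin{proof}
Fix a standard enumeration $M_0,M_1,\dots$ of Turing machines, run on the
empty input. A pair $(m,k)$ with $0\le m<k$ is \emph{admissible} if $m$ is
odd, or $m=2e$ and $M_e$ does not halt within $k$ steps. This can be tested
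in time polynomial in $k$.

The frame $\mathcal F_{m,k}$ has the states $a_0,\dots,a_k$, $g_m$, $g_k$,
and $b$. The state $a_i$ sees the $a_j$ with $j<i$. For $j\in\{m,k\}$, the
state $g_j$ sees itself and $a_0,\dots,a_j$. The state $b$ sees all the other
states. This frame is transitive. Let $\LG$ be the modal logic of the frames
$\mathcal F_{m,k}$ with $(m,k)$ admissible. A modal formula is then
$\LG$-satisfiable iff it is satisfiable on one of these frames.

\emph{Modal formulas.} \NP-hardness is inherited from propositional logic.
For the upper bound, let a modal formula $\theta$ be true somewhere in a
model on an admissible $\mathcal F_{m,k}$. Let $\Sigma$ consist of the
subformulas of $\theta$ and their negations, and let $n=|\Sigma|$. Call $a_i$
\emph{new} if some member of $\Sigma$ is true at $a_i$ and at no $a_j$ with
$j<i$. There are at most $n$ new states, and $a_0$ is one of them. Any state
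that sees $a_i$ also sees all $a_j$ with $j<i$. So, by induction on formulas,
deleting any states $a_i$ that are not new leaves the types of the remaining
states unchanged, and $\theta$ remains true somewhere.

Keep $a_k$ and all new states. If $m<n$, also keep $a_0,\dots,a_m$. If
$m\ge n$, keep at most one more of $a_0,\dots,a_m$, so that an even number of
these is kept. Delete all other $a_i$. The result is a frame
$\mathcal F_{m',k'}$ with $k'\le\min(k,2n)$, in which $m'=m$ or $m'$ is odd.
So $(m',k')$ is admissible, and it suffices to guess and check a model of
linear size.

\emph{Formulas with recursion.} Define the variable-free formulas
\[
d_i=\Diamond^i\true\land\Box^{i+1}\false,\qquad
\gamma_j=\Diamond d_j\land\neg\Diamond^+d_{j+1},\qquad
\alpha_j=\Diamond\gamma_j\land\Diamond d_{j+1}.
\]
In $\mathcal F_{m,k}$, the formula $d_i$ is true exactly at $a_i$, and
nowhere if $i>k$. The formula $\gamma_m$ is true exactly at $g_m$, the
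formula $\gamma_k$ exactly at $g_k$ and $b$, and the other $\gamma_j$
nowhere. Hence $\alpha_m$ is true exactly at $b$, and the other $\alpha_j$
nowhere. Given $e$, let $m=2e$ and
\[
\varphi_e=\alpha_m\land\Wf(\Diamond d_{m+1}).
\]

Suppose that $M_e$ halts within $k_0$ steps. Then $(m,k)$ is admissible only
if $k<k_0$. Therefore $\LG$ contains
\[
\alpha_m\to\bigvee_{m<k<k_0}\Diamond\gamma_k
\qquad\text{and, for every $k>m$,}\qquad
\Diamond\gamma_k\to\Diamond(\Diamond d_{m+1}\land\Diamond\gamma_k).
\]
The dual form of the induction rule turns the second formula into
$\Diamond\gamma_k\to\neg\Wf(\Diamond d_{m+1})$. Hence
$\neg\varphi_e\in\LG^\mu$, and $\varphi_e$ is not $\LG$-satisfiable.

Suppose that $M_e$ does not halt. Let $\mathcal F$ be the frame with states
$a_0,a_1,\dots$, $g_m$, and $b$, related by the same rules as before. The
successors of $b$ that satisfy $\Diamond d_{m+1}$ are the $a_i$ with
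$i>m+1$, and they contain no infinite path. So $\varphi_e$ is true at $b$.

It remains to see that $\mathcal F$ validates $\LG$. Let a modal formula
$\theta$ be true somewhere in a model on $\mathcal F$, and define $\Sigma$ as
above. Choose $k>m$ such that the type of every $a_i$ occurs among
$a_0,\dots,a_{k-1}$. Delete the $a_i$ with $i>k$, and add $g_k$ with the
valuation of $a_k$. By induction on formulas, $g_k$ has the type of $a_k$ and
all other types are unchanged. So $\theta$ is satisfiable on
$\mathcal F_{m,k}$, which is admissible. Thus $\mathcal F$ validates $\LG$,
the formula $\varphi_e$ is $\LG$-satisfiable, and
$\neg\varphi_e\notin\LG^\mu$.
\end{proof}

\subsection{The Conditions $D$, $T$, $B$, $4$, and $5$}

The conditions $D$, $T$, $B$, $4$, and $5$ require a frame to be serial,
reflexive, symmetric, transitive, and euclidean, respectively. We say that
recursion is \emph{removable} on a class of frames if, for every formula,
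some modal formula is satisfiable on exactly the same frames of the class. We
place no bound on the size of this formula.

\begin{proposition}\label{prop:cube}
Let $\mathcal C$ be the class of frames defined by a set of conditions among
$D,T,B,4,5$. Recursion is removable on $\mathcal C$ iff all its frames are
preorders or all its frames are euclidean.
\end{proposition}

\begin{proof}
For preorders we use Corollary~\ref{cor:frames}. In a euclidean frame, the
states reachable from a given state in one or more steps are all related to
each other. So, over finitely many variables, there are finitely many pointed
euclidean models up to bisimilarity, and each has a finite representative.
Modal formulas distinguish these representatives. Hence every formula is
equivalent to a modal one on euclidean frames.

Since $B$ and $4$ imply $5$, in the remaining cases the conditions are among
$D,T,B$ or among $D,4$.

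\emph{Conditions among $D,T,B$.} Take an undirected path of length $k\ge3$.
Let $\mathcal Y_k$ result from attaching two leaves to one end, and
$\mathcal H_k$ from attaching two leaves to each end. Make all states
reflexive. Let $\beta$ say that all four valuations of $p_1,p_2$ occur among
the successors. The formula
\[
\mu X.\bigl((q\land\beta)\lor\Diamond X\bigr)\land
\mu Y.\bigl((\neg q\land\beta)\lor\Diamond Y\bigr)
\]
needs two different states with four successors each. It is satisfiable on
$\mathcal H_k$ and not on $\mathcal Y_k$. But if $k>2d$, every state of
$\mathcal H_k$ is at distance more than $d$ from one of the ends. So every
modal formula of depth $d$ that is satisfiable on $\mathcal H_k$ is also
satisfiable on $\mathcal Y_k$.

\emph{Conditions among $D,4$.} Let $\mathcal G$ have the states $z$,
$a_0,a_1,\dots$, $b$, and $b'$. The state $z$ sees only itself, $a_i$ sees
$z$ and the $a_j$ with $j<i$, and $b$ and $b'$ see all states. Let
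$\mathcal G'$ have one more state $g$, which is seen by $b$ and $b'$ and
which sees itself, $z$, and all $a_i$. Both frames are serial and transitive.
Every modal formula that is satisfiable on $\mathcal G$ is satisfiable on
$\mathcal G'$. As in the previous proof, we give $g$ the valuation of $a_k$,
where $k$ is such that the type of every $a_i$ occurs among
$a_0,\dots,a_{k-1}$. Now consider
\[
\Diamond v\land
\Box\bigl(v\to\Diamond(v\land p)\land\Diamond(v\land\neg p)\bigr)\land
\Diamond(q\land\Box\neg q)\land\Wf(\neg v\land\Diamond q).
\]
It is true at $b$ in $\mathcal G$ if $v$, $p$, and $q$ are interpreted as
$\{b,b'\}$, $\{b\}$, and $\{a_0\}$. Suppose that it is true at a state $x$ of
$\mathcal G'$. Every successor of $x$ that satisfies $v$ starts an infinite
path on which $p$ alternates, and so it is $b$ or $b'$. Hence
$x\in\{b,b'\}$, and $v$ is false at $g$. A state that satisfies
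$q\land\Box\neg q$ is irreflexive, so it is some $a_i$. Thus the reflexive
state $g$ satisfies $\neg v\land\Diamond q$, which contradicts the last
conjunct.
\end{proof}

\begin{remark}
The restriction to one agent is also needed. The two-agent version of $\sv$
has the finite model property without recursion and lacks it with recursion
\cite{DL13}. So recursion is not removable on frames with two equivalence
relations.
\end{remark}

\section{Conclusions}\label{sec:concl}

For one agent whose logic contains $\sr$, fixed points increase what can be
said about a model, but they add no new logics, no new definable classes of
frames or spaces, and no complexity beyond a polynomial. On transitive frames
in general, their whole effect on satisfiability reduces to one assertion of
well-foundedness, and this assertion can already make an \NP-complete problem
undecidable.

\paragraph{Open Questions and Future Work}
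The logic of Theorem~\ref{thm:undec} is given by its frames. We do not know
whether there is a decidable and finitely axiomatizable logic above $\kf$
that becomes undecidable with recursion. Our translation introduces
polynomially many fresh variables, so it does not compare the complexity of
fragments with a fixed number of variables. Finally, it is natural to ask
whether the first part of Theorem~\ref{thm:main} extends to weakly transitive
frames, and thereby to the Cantor derivative on arbitrary spaces.

\end{document}
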